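# A Short Convergence Proof for QPCOMP on Pseudo-Monotone Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The QPCOMP algorithm of Billups and Ferris reaches any prescribed accuracy in finitely many iterations on a mixed complementarity problem whose function is Lipschitz continuous, continuously differentiable, and pseudo-monotone at a solution. We give a self-contained proof of this theorem from four short lemmas. As in the original proof, the subproblem tolerance is taken to bound the norm of the residual. The printed algorithm applies that tolerance to the merit function instead. We show that the theorem then fails in general, but holds if the tolerance parameters satisfy $\eta_j=o(j^{-1/2})$.

## 1 Introduction

This paper gives a short proof of the global convergence theorem for QPCOMP [3, Theorem 4.1], a solver for the mixed complementarity problem (MCP).

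Let $\mathbb B:=\prod_{i=1}^n[l_i,u_i]\subset\mathbb R^n$, where $-\infty\le l_i<u_i\le\infty$, and let $f:\mathbb B\to\mathbb R^n$. A point $x\in\mathbb B$ solves MCP$(f,\mathbb B)$ if $x_i=l_i$ whenever $f_i(x)>0$ and $x_i=u_i$ whenever $f_i(x)<0$. QPCOMP attacks this problem with a variant of the NE/SQP method of Pang and Gabriel [8]. When that method stalls, QPCOMP takes inexact proximal steps [9] until it finds a better starting point.

The proof in [3] rests on ten auxiliary results, four of which are quoted from Billups' thesis [1]. We know of no other proof for this algorithm, although Billups later applied the strategy to semismooth equations [2]. Our comparisons are with the text of [3]; we have not consulted [1] or [2]. Recent work on inexact proximal steps treats summable errors under a condition like (3) below [4], and nonsummable errors under a strong form of that condition [4] or for regularized monotone operators [7]. Those hypotheses differ from the ones here, and the inner solver needs a separate analysis in any case.

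We keep the plan of [3], which has three parts, and shorten each part.

1. *Inexact proximal steps make progress* (Section 2). We apply pseudo-monotonicity at a projected point instead of at the iterate. This removes the five componentwise cases and the subsequence argument of [3, Lemma 4.2]. The projected point is familiar from the extragradient method [6] and from the work of Solodov and Svaiter on proximal subproblems [10].
2. *The inner solver stops* (Section 3). One upper bound on the merit function replaces the directional derivatives and rate estimates of [3]. The rest is a standard Armijo argument (compare [5]), together with the observation from [3, Lemma 3.11] that the steplengths are summable.
3. *The inner solver succeeds for large perturbations* (Section 4). The proof of [3, Lemma 4.4] uses two trial directions in a limiting argument over a sequence of problems. Adding those two directions gives the result directly, with explicit constants.

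Section 5, which the main proof does not use, settles a discrepancy between the algorithm printed in [3] and the one analyzed there.

We use the following notation. Norms are Euclidean norms and the induced matrix norms, $g'(x)$ is the Jacobian of $g$, and $v_I$ is the subvector of $v$ indexed by $I$. The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies

$$(v-P_Cv)^\top(P_Cv-c)\ge0\qquad\text{for all }c\in C.\tag{1}$$

We write $P:=P_{\mathbb B}$. For $g:\mathbb B\to\mathbb R^n$, the residual and the merit function are

$$H_g(x):=x-P(x-g(x)),\qquad\theta_g(x):=\tfrac12\|H_g(x)\|^2.\tag{2}$$

The $i$th component of $H_g(x)$ is the point of $[x_i-u_i,\,x_i-l_i]$ nearest to $g_i(x)$. Hence these are the functions used in [3], and they vanish exactly at the solutions of MCP$(g,\mathbb B)$.

## 2 The Basic Estimate

The monotonicity hypothesis of [3] is the following.

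**Definition 2.1** *The function $f$ is* pseudo-monotone at $x^*\in\mathbb B$ *if $f(p)^\top(p-x^*)\ge0$ for every $p\in\mathbb B$ with $f(x^*)^\top(p-x^*)\ge0$.*

**Assumption 2.2** *The function $f$ is pseudo-monotone at some solution $x^*$ of MCP$(f,\mathbb B)$.*

A solution satisfies $f(x^*)^\top(p-x^*)\ge0$ for all $p\in\mathbb B$, so the assumption gives

$$f(p)^\top(p-x^*)\ge0\qquad\text{for all }p\in\mathbb B.\tag{3}$$

For $\lambda>0$ and $y\in\mathbb B$, let $f^{\lambda,y}(x):=f(x)+\lambda(x-y)$. We write $H^{\lambda,y}$ and $\theta^{\lambda,y}$ for the functions (2) with $g=f^{\lambda,y}$.

**Lemma 2.3** *Let $f$ have Lipschitz constant $L$ and satisfy Assumption 2.2. Fix $\lambda>0$ and a sequence $\{y^j\}\subset\mathbb B$, and put*

$$e^j:=H^{\lambda,y^j}(y^{j+1}),\qquad s^j:=y^{j+1}-y^j,\qquad r_j:=\|y^j-x^*\|.$$

*There is a constant $C$, depending only on $L$ and $\lambda$, such that*

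$$r_{j+1}^2\le r_j^2+C\|e^j\|\,(r_j+\|e^j\|)-\tfrac12\|s^j\|^2.\tag{4}$$

*If $(1+\|y^j\|)\|e^j\|\to0$, then $\liminf_j\theta_f(y^j)=0$.*

**Proof** Write $y=y^{j+1}$, $e=e^j$ and $s=s^j$. The point $p:=y-e=P(y-f(y)-\lambda s)$ lies in $\mathbb B$, and (1) gives $(e-f(y)-\lambda s)^\top(p-x^*)\ge0$. Adding (3), we obtain

$$\lambda s^\top(p-x^*)\le(e+f(p)-f(y))^\top(p-x^*)\le(1+L)\|e\|\,(r_j+\|s\|+\|e\|).$$

With $K:=(1+L)/\lambda$, it follows that

$$\begin{aligned}r_{j+1}^2-r_j^2&=2s^\top(p+e-x^*)-\|s\|^2\\&\le2K\|e\|(r_j+\|e\|)+2(K+1)\|e\|\|s\|-\|s\|^2.\end{aligned}$$

Since $2(K+1)\|e\|\|s\|\le2(K+1)^2\|e\|^2+\frac12\|s\|^2$, this proves (4).

If $(1+\|y^j\|)\|e^j\|\to0$, the term containing $C$ in (4) tends to zero. Then $\liminf\|s^j\|=0$, for otherwise $r_j^2\to-\infty$. Finally, $\|H_f(y^{j+1})\|\le\|e^j\|+\lambda\|s^j\|$ because $P$ is nonexpansive. □

## 3 Solving the Subproblems

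In this section $g:\mathbb B\to\mathbb R^n$ is any continuously differentiable function, $H:=H_g$ and $\theta:=\theta_g$.

### 3.1 The Quadratic Model

For $x\in\mathbb B$, let $I:=\{i:x_i-u_i<g_i(x)<x_i-l_i\}$ and let $J$ be its complement. Let $A=A(x)$ be the matrix that agrees with $g'(x)$ in the rows $I$ and with the identity in the rows $J$. In this notation, the iteration function and the forcing function of [3] are

$$\phi(x,d):=\tfrac12\|H(x)+Ad\|^2,\qquad z(x,d):=\tfrac12\|Ad\|^2.$$

The search direction is any solution of

$$\mathrm{QP}(x):\qquad\min\{\phi(x,d):x+d\in\mathbb B\}.$$

The set $A(\mathbb B-x)$ is a polyhedron containing $0$. Hence QP$(x)$ is solvable, and for each solution $d$ the vector $Ad$ is the projection of $-H(x)$ onto this polyhedron. Taking $c=0$ in (1) gives $H(x)^\top Ad\le-\|Ad\|^2$. Consequently

$$\|Ad\|\le\|H(x)\|,\tag{5}$$

and for $\tau\in[0,1]$,

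$$\phi(x,\tau d)\le\theta(x)-(2\tau-\tau^2)z(x,d)\le\theta(x)-\tau z(x,d).\tag{6}$$

**Lemma 3.1** *As $\tau\downarrow0$,*

$$\theta(x+\tau d)\le\theta(x)-\tau z(x,d)+o(\tau),$$

*uniformly over any bounded set of pairs $(x,d)$ such that $x\in\mathbb B$ and $d$ solves QP$(x)$.*

**Proof** Put $y:=x+\tau d\in\mathbb B$ and $h:=H(x)+\tau Ad$. By (6), it suffices to show that $H_i(y)^2\le h_i^2+o(\tau)$ for each $i$. The error terms below are uniform because $g$ and $g'$ are bounded and uniformly continuous on bounded subsets of $\mathbb B$. Note that $H_i(y)$ lies between $0$ and $g_i(y)$, since $0\in[y_i-u_i,\,y_i-l_i]$.

If $i\in I$, then $g_i(y)=h_i+o(\tau)$, so $H_i(y)^2\le g_i(y)^2=h_i^2+o(\tau)$.

If $g_i(x)\ge x_i-l_i$, then $h_i=y_i-l_i$. Either $0\le H_i(y)\le h_i$, or $g_i(y)\le H_i(y)<0\le g_i(x)$. In both cases

$$H_i(y)^2\le h_i^2+(g_i(y)-g_i(x))^2=h_i^2+O(\tau^2).$$

The remaining case, $g_i(x)\le x_i-u_i$, is symmetric. □

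### 3.2 Finite Termination

The inner solver of [3] has parameters $\rho,\sigma,\gamma\in(0,1)$, $\Delta\in[11,\infty)$ and $tol>0$.

**Modified NE/SQP Algorithm**

- **Step 1** Take a starting point $w^0\in\mathbb B$ and put $k=0$.
- **Step 2** Find a solution $d^k$ of QP$(w^k)$. Return $w^k$ if $\phi(w^k,d^k)\ge(1-\gamma)\theta(w^k)$ or $\|d^k\|^2>\Delta\theta(w^0)$.
- **Step 3** Put $w^{k+1}:=w^k+\tau_kd^k$, where $\tau_k$ is the largest $\tau\in\{1,\rho,\rho^2,\dots\}$ with
$$\theta(w^k+\tau d^k)\le\theta(w^k)-\sigma\tau z(w^k,d^k).\tag{7}$$
- **Step 4** Return $w^{k+1}$ if $\theta(w^{k+1})\le tol$. Otherwise increase $k$ by one and go to Step 2.

**Lemma 3.2** *For continuously differentiable $g$, this algorithm is well defined, never increases $\theta$, and stops after finitely many iterations.*

**Proof** Write $z_k:=z(w^k,d^k)$. If Step 2 does not return, the triangle inequality gives

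$$\|A(w^k)d^k\|>\bigl(1-\sqrt{1-\gamma}\bigr)\|H(w^k)\|.$$

Thus $z_k>0$, and the linesearch is finite by Lemma 3.1. By (7), $\theta$ decreases.

Suppose the algorithm never stops. Then $\theta(w^k)>tol$ for all $k$, so the last display gives $\inf_kz_k>0$. Summing (7) yields $\sum_k\tau_k<\infty$. The directions $d^k$ are bounded by Step 2, so the points $w^k$ are bounded too. Lemma 3.1 now provides $\bar\tau\in(0,1]$ such that (7) holds for all $k$ and all $\tau\in(0,\bar\tau]$. Hence $\tau_k\ge\rho\bar\tau$ for all $k$, which contradicts summability. □

## 4 Convergence of QPCOMP

We now state the outer algorithm. The accuracy requirement (8) is the one used in the proof in [3]; see inequality (16) there and the display preceding Lemma 4.2.

**Algorithm QPCOMP**

- **Step 1** Take $x^0\in\mathbb B$, $\epsilon,\delta>0$ and $\mu,\gamma,\nu\in(0,1)$. Put $k=0$.
- **Step 2** Apply Modified NE/SQP to $f$ from $x^k$, with $tol=\epsilon$. Call the result $\tilde x$.
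- **Step 3** If $\tilde x$ is a solution of MCP$(f,\mathbb B)$, stop with $\tilde x$ as the final iterate.
- **Step 4** Put $y^0:=\tilde x$ and $j=0$. Choose $\lambda>0$ and positive numbers $\eta_j\downarrow0$.
  - **Step 4a** Apply Modified NE/SQP to $f^{\lambda,y^j}$ from $y^j$, and call the result $\tilde y$. The requested accuracy is
  $$\|H^{\lambda,y^j}(\tilde y)\|\le\frac{\eta_j}{1+\|y^j\|},\tag{8}$$
  so $tol$ is half the square of the right side.
  - **Step 4b** If $\tilde y$ lacks this accuracy, increase $\lambda$ by at least $\delta$, replace $\gamma$ by a number in $(0,\nu\gamma]$, and repeat Step 4a.
  - **Step 4c** If $\theta_f(\tilde y)\le\mu\theta_f(\tilde x)$, put $x^{k+1}:=\tilde y$, increase $k$ by one and go to Step 2. Otherwise put $y^{j+1}:=\tilde y$, increase $j$ by one and go to Step 4a.

**Theorem 4.1 (Billups and Ferris)** *Let $f$ be Lipschitz continuous and continuously differentiable on $\mathbb B$, and let Assumption 2.2 hold. For every $\epsilon>0$, every starting point and all admissible parameter choices, QPCOMP reaches an iterate with $\theta_f<\epsilon$ after finitely many iterations, inner iterations included.*

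One more lemma is needed, to control Step 4b.

**Lemma 4.2** *Let $f$ be continuously differentiable with Lipschitz constant $L$, and put $\kappa:=1+L^2$. If $\lambda\ge\kappa$ and $\gamma<1/\kappa$, then for every $y\in\mathbb B$, Modified NE/SQP applied to $g=f^{\lambda,y}$ returns a point with $\theta_g\le tol$.*

**Proof** Let $x$ be an iterate, let $d$ solve QP$(x)$, and write $H=H_g(x)$. Split $A=D+M$, where $D$ is diagonal with entries $\lambda$ on $I$ and $1$ on $J$. Then $M$ is $f'(x)$ with the rows $J$ set to zero, so $\|M\|\le L$.

We have $d=D^{-1}Ad-Md/\lambda$ and $\lambda\ge\max(1,2L)$. By (5), $\|d\|\le\|H\|+\frac12\|d\|$, and therefore

$$\|d\|^2\le8\theta_g(x)\le\Delta\theta_g(w^0).$$

Next define $v$ by $v_I:=-H_I/\lambda$ and $v_J:=-H_J/\kappa$. The box $\mathbb B$ contains $x$ and $x-H$, so it contains $x+v$. The vector $H+Av$ equals $(Mv)_I$ on $I$ and $(L^2/\kappa)H_J$ on $J$. Since $\|v\|\le\|H\|/\kappa$,

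$$\phi(x,d)\le\phi(x,v)\le\frac{L^2+L^4}{\kappa^2}\,\theta_g(x)=\Bigl(1-\frac1\kappa\Bigr)\theta_g(x).$$

The two displays show that the inner solver can return in its Step 2 only if $\theta_g(x)=0$. Otherwise, by Lemma 3.2, it returns in its Step 4. □

**Proof (of Theorem 4.1)** Every call of the inner solver is finite by Lemma 3.2. Suppose that some execution of Step 4 never ends. By Lemma 4.2, Step 4b rejects only finitely many points, so $\lambda$ is eventually constant and the sequence $\{y^j\}$ is infinite. By (8), Lemma 2.3 applies to a tail of this sequence and gives $\liminf\theta_f(y^j)=0$. But Steps 3 and 4c give $\theta_f(y^j)>\mu\theta_f(\tilde x)>0$ for all $j$, a contradiction.

Thus each execution of Step 4 ends, with $\theta_f(x^{k+1})\le\mu\theta_f(\tilde x)\le\mu\theta_f(x^k)$. Either QPCOMP stops at a solution, or $\theta_f(x^k)\le\mu^k\theta_f(x^0)<\epsilon$ for all large $k$. □

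If Step 3 is implemented with the test $\theta_f(\tilde x)\le\epsilon$, the same proof shows that QPCOMP stops.

## 5 Implementation of the Tolerance

As printed in [3], Step 4a passes $tol=\eta_j/(1+\|y^j\|)$ to an inner solver that compares $tol$ with the merit function. Taken literally, this replaces (8) by

$$\theta^{\lambda,y^j}(\tilde y)\le\frac{\eta_j}{1+\|y^j\|}.\tag{9}$$

For small tolerances, (9) is weaker than the inequality used in the proof in [3]. The difference matters.

**Theorem 5.1** *Let QPCOMP use (9) in place of (8).*

1. *Theorem 4.1 remains true if each sequence chosen in Step 4 satisfies $\eta_j=o(j^{-1/2})$.*
2. *Its conclusion can fail when $\eta_j=O(j^{-1/2})$, even though $f$ satisfies all its hypotheses.*

**Proof** *Item 1.* The proof of Theorem 4.1 needed (8) only to obtain $(1+\|y^j\|)\|e^j\|\to0$. Under (9) we have $(1+\|y^j\|)\|e^j\|^2\le2\eta_j$. Hence (4) gives, for some $C'$ and all $j$ from some $j_0\ge1$ onward,

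$$r_{j+1}^2\le r_j^2+C'\Bigl(1+\bigl(r_j/\sqrt j\bigr)^{1/2}\Bigr).$$

Choose $R\ge r_{j_0}$ with $R^2\ge C'(1+\sqrt R)$. By induction, $r_j\le R\sqrt j$ for $j\ge j_0$. Therefore $(1+\|y^j\|)^2\|e^j\|^2\le2\eta_j(1+\|y^j\|)\to0$.

*Item 2.* We make the iterates follow the spiral of Theodorus. Fix the parameters $\rho,\sigma,\gamma,\Delta,\mu$. Let $\mathbb B=\mathbb R^2$, so that $H_g=g$, and let $Q$ be rotation by a right angle. For a large number $N$, define

$$y^0:=(\sqrt N,0),\qquad s^j:=Qy^j/\|y^j\|,\qquad y^{j+1}:=y^j+s^j.$$

Then $r_j:=\|y^j\|=\sqrt{N+j}$. Implied constants below do not depend on $j$ or $N$. The function

$$F(x):=\frac{x}{1+\|x\|^2}-\frac{Qx}{\sqrt{1+\|x\|^2}}$$

is smooth and has a bounded Jacobian. It satisfies $F(0)=0$ and $F(x)^\top x>0$ for $x\ne0$. From its formula and $s^{j+1}-s^j=O(1/r_j)$, we get

$$q^j:=F(y^j)+s^j=O(1/r_j),\qquad F(y^{j+1})+s^j=O(1/r_j).\tag{10}$$

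We now change the Jacobian at $y^j$ to $M^j:=-q^j(s^j)^\top$. Take a smooth function $\chi$ that is supported in the unit disc and equals $1$ near $0$, and put

$$f(x):=F(x)+\sum_j\chi\Bigl(\frac{x-y^j}{a_j}\Bigr)\bigl(M^j-F'(y^j)\bigr)(x-y^j).$$

Choose the radii $a_j\in(0,1)$ so small that the discs $\|x-y^j\|\le a_j$ are disjoint and $f(x)^\top x>0$ on each of them. The sum is locally finite, and the Jacobians of its terms are bounded independently of $j$ and $a_j$. Thus $f$ is smooth and Lipschitz continuous, and Assumption 2.2 holds with $x^*=0$. Moreover,

$$f(y^j)=F(y^j),\qquad f'(y^j)=M^j=O(1/r_j),\qquad\theta_f(y^j)=\tfrac12+O(1/r_j).$$

Start QPCOMP at $x^0=y^0$ with $\epsilon=1/4$. The following statements hold, for all $j$, once $N$ is large enough.

In Step 2, every $d$ with $\|d\|^2\le\Delta\theta_f(y^0)$ satisfies

$$\phi(y^0,d)=\theta_f(y^0)+O(N^{-1/2})\ge(1-\gamma)\theta_f(y^0).$$

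So the inner solver returns $\tilde x=y^0$ at once, and Step 4 begins. Choose $\lambda=1$.

In Step 4a at $y^j$, the matrix $A=\mathrm{Id}+M^j$ is invertible and $f(y^j)+As^j=0$. The unique search direction is therefore the unit vector $s^j$, with $\phi=0$ and $z=\theta_f(y^j)$, and the inner solver proceeds to its linesearch. By (10), $\theta^{1,y^j}(y^{j+1})\le c/r_j^2$ for a constant $c>0$, so (7) accepts $\tau=1$. With $\eta_j:=2c/\sqrt{N+j}$, the point $y^{j+1}$ satisfies (9) and is returned.

Finally, $\theta_f(y^j)>\max\{\epsilon,\mu\theta_f(y^0)\}$ for all $j$. Hence Step 4 never ends, and no iterate has $\theta_f<\epsilon$. □

## 6 Conclusions

The convergence theorem for QPCOMP follows from the projection inequality (1), a one-sided estimate for the merit function, and one trial direction. For continuously differentiable $f$ with Lipschitz constant $L$, the proof also shows that Step 4b accepts every point once $\lambda\ge1+L^2$ and $\gamma<1/(1+L^2)$.

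Under the hypotheses of Theorem 4.1, the residual test (8) permits any sequence $\eta_j\downarrow0$, whereas the merit test (9) does not. The merit test is safe when $\eta_j=o(j^{-1/2})$, which includes the geometric sequence chosen in [3, Section 5].
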